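# PRIMAL-DUAL INTERIOR POINT METHODS FOR DEGENERATE NONLINEAR SEMIDEFINITE PROGRAMMING PROBLEMS AND THEIR LOCAL SUPERLINEAR CONVERGENCE UNDER SECOND-ORDER SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamakawa and Yamashita proved local superlinear convergence of an interior point method for nonlinear semidefinite programming that solves two Newton equations with a common matrix per iteration. They assumed Lipschitz continuous second derivatives, the second-order sufficient condition, strict complementarity and nondegeneracy. We remove the last two assumptions by modifying the shifted barrier KKT conditions and adding an extrapolation. The modified two-step method converges Q-superlinearly from every point near a KKT point at which the first two assumptions hold. No constraint qualification is needed. A multi-step variant attains any prescribed integer Q-order with one matrix and a bounded, problem-dependent number of Newton equations per iteration. Both methods keep a slack matrix and the dual matrices positive definite. The rates hold after a finite initial phase, whose length we do not estimate.

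**Keywords:** Optimization, nonlinear semidefinite programming, primal-dual interior point method, shifted barrier KKT conditions, degeneracy, superlinear convergence

## 1. Introduction

We study the nonlinear semidefinite programming (SDP) problem

$$\underset{x\in\mathbf R^n}{\text{minimize}}\ \ f(x),\qquad \text{subject to}\ \ g(x)=0,\quad X(x)\succeq0. \tag{1.1}$$

Here $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^p$ are of class $C^2$, and $\mathbf S^p$ is the space of real symmetric matrices of order $p$. No convexity is assumed.

Yamashita and Yabe [19] gave superlinearly convergent primal-dual interior point methods for (1.1). Yamakawa and Yamashita [18, Theorem 4.3] showed that the two Newton equations of an iteration may share their coefficient matrix, and Okuno [12] treated the Monteiro–Tsuchiya directions. These results require the second-order sufficient condition (SOSC), strict complementarity and nondegeneracy. Okuno [13] analyzed the central path without nondegeneracy, but kept strict complementarity and a constraint qualification. For strictly feasible *linear* SDP, Mohammad-Nezhad, Sampourmahani and Terlaky [10] obtained superlinear convergence of the gap without strict complementarity, given a suitable reparametrization exponent and a uniform predictor regularity condition.

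Some other methods for (1.1) also dispense with strict complementarity. The stabilized sequential quadratic SDP method [17] and the stratified Gauss–Newton method [1] converge quadratically under the SOSC and the strict Robinson constraint qualification. The semismooth Newton method [6] uses weak forms of these two conditions. For ordinary nonlinear programming, fast convergence without strict complementarity or constraint qualifications is obtained in [16] by identifying the active set.

We prove that Lipschitz continuous second derivatives and the SOSC at one Karush–Kuhn–Tucker (KKT) point suffice for suitably modified interior point methods. From every sufficiently close starting point:

- a method with two Newton equations and one matrix per iteration converges with a problem-dependent Q-order greater than one (Theorem 4.1);
- a method with one matrix and a bounded, problem-dependent number of Newton equations per iteration converges with any prescribed integer Q-order $\ell\ge2$ (Theorem 4.2).

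The rates are asymptotic and concern the primal-dual sequence itself. Since $X(x)\succ0$ may have no solution, interiority is imposed on a slack matrix. The methods use no rank estimate and no constant of the problem.

Several ingredients have earlier sources. We take the reuse of the matrix from [18]. Shifts by multiplier estimates appear in stabilized SQP [15] and in shifted penalty-barrier methods [8]. Extrapolation along a barrier trajectory goes back to [7]. Fractional powers of the path parameter are used in [11, 14], and Puiseux expansions of SDP central paths in [2, 10]. We also add to the barrier a concave log-determinant term, known from rank minimization [5]. Our contribution is to show that a particular balance of these terms yields, under the SOSC, a unique path with an error bound. This path is close enough to a semialgebraic one to be extrapolated, although the data need not have third derivatives.

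Section 2 introduces the modified barrier KKT conditions, and Section 3 states the methods. Section 4 proves their convergence, and Section 5 discusses their limitations. Two proofs are deferred to the appendices.

All norms are Euclidean or Frobenius norms unless marked otherwise, and $\langle A,B\rangle:=\operatorname{tr}(AB^\top)$. We write $A^\dagger$ for the Moore–Penrose inverse and $[A]_+$ for the projection onto the positive semidefinite cone. Scalar functions act on symmetric matrices through their eigenvalues. The relations $\alpha\lesssim\beta$ and $\beta\gtrsim\alpha$ mean $\alpha\le C\beta$ for a constant $C>0$, and $\alpha\asymp\beta$ means $\alpha\lesssim\beta\lesssim\alpha$.

## 2. Preliminaries

### 2.1. Operators and optimality conditions

Let $J_g$ be the Jacobian of $g$. Put $A_i(x):=\partial X(x)/\partial x_i$, $\mathcal A(x)h:=\sum_ih_iA_i(x)$ and $A\circ B:=(AB+BA)/2$. With $L(x,y,Z):=f(x)-g(x)^\top y-\langle X(x),Z\rangle$, the KKT conditions read

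$$\nabla_xL(x,y,Z)=0,\quad g(x)=0,\quad X(x)\circ Z=0,\quad X(x)\succeq0,\quad Z\succeq0.$$

### 2.2. Modified shifted barrier KKT conditions

We introduce a slack matrix $S$ and a second dual matrix $V$, and write

$$u:=(x,S),\quad v:=(y,Z,V),\quad w:=(u,v),\quad \Lambda:=Z-V,\quad\lambda:=(y,\Lambda).$$

Let $G(u):=(g(x),X(x)-S)$. There are two parameters $\nu,\eta\in(0,1)$, and we always abbreviate

$$t:=\nu\eta^4,\qquad\mu:=\nu\eta^6.$$

For fixed $a\in\mathbf R^n$ and $b\in\mathbf R^m\times\mathbf S^p$, consider

$$r(w;\nu,\eta):=\begin{bmatrix}\nabla_xL(x,\lambda)-\nu a\\ G(u)+t(\lambda-b)\\ S\circ Z-\mu I\\ (S+\nu I)\circ V-\eta\nu I\end{bmatrix}=0,\qquad S\succ0. \tag{2.1}$$

The second block extends the shift $g(x)+\kappa\mu y$ of [18] to all constraints. The last two blocks correspond to the barrier $-\mu\log\det S+\eta\nu\log\det(S+\nu I)$, whose second term draws the small eigenvalues of $S$ towards zero.

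We split $r=r_0(w)+\nu r_1(v;\eta)$, where

$$r_0(w):=(\nabla_xL(x,\lambda),\,G(u),\,S\circ Z,\,S\circ V),\qquad r_1:=(-a,\,\eta^4(\lambda-b),\,-\eta^6I,\,V-\eta I).$$

Both parts are affine in $v$. The Jacobian of $r$ with respect to $w$ is denoted by $M(w;\nu,\eta)$.

If $S\succ0$, the *centered point*

$$\mathcal C(u,y):=\big(u,\ y,\ \mu S^{-1},\ \eta\nu(S+\nu I)^{-1}\big)$$

satisfies the last two blocks of (2.1). At this point $\Lambda=\varphi(S)$, where $\varphi(s):=\mu/s-\eta\nu/(s+\nu)$. Note that

$$\varphi(s)-\varphi(s')=-D(s,s')(s-s'),\qquad D(s,s'):=\frac{\mu}{ss'}-\frac{\eta\nu}{(s+\nu)(s'+\nu)}. \tag{2.2}$$

The function $s\varphi(s)$ decreases strictly from $\mu$ to $\mu-\eta\nu<0$. Hence, for each $z\ge0$, the equation $\varphi(s)=z$ has exactly one positive root, which we call $\psi(z)$.

### 2.3. Semialgebraic functions and extrapolation

We use two standard facts [3, 4].

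**(F1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set-valued map with nonempty values has a semialgebraic selection.

**(F2)** If $c$ is a bounded semialgebraic vector function on $(0,\eta_0]$, then $c(\eta)=\Psi(\eta^{1/q})$ for small $\eta$, where $q$ is a positive integer and $\Psi$ is analytic near $0$. We call $q$ an *index* of $c$.

Given distinct nodes $\eta^{[0]},\dots,\eta^{[N-1]}$ and data $c^{[i]}$, the *$q$-extrapolation* at $\eta_+$ is $\sum_il_ic^{[i]}$, where

$$l_i:=\prod_{j\ne i}\frac{z_+-z_j}{z_i-z_j},\qquad z_i:=(\eta^{[i]})^{1/q},\qquad z_+:=\eta_+^{1/q}.$$

Suppose that $c$ has index $q$, and that $\eta_+$ and the nodes lie in $(0,\bar\eta]$ with $\bar\eta$ small. The Lagrange remainder formula gives

$$\Big\|\sum_il_ic^{[i]}-c(\eta_+)\Big\|\le C\bar\eta^{N/q}+\sum_i|l_i|\,\|c^{[i]}-c(\eta^{[i]})\|, \tag{2.3}$$

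where $C$ depends only on $\Psi$ and $N$.

## 3. Two-Step and Multi-Step Primal-Dual Interior Point Methods

Algorithm 3.2 of [18] must be changed if strict complementarity is dropped. Apply it to minimizing $x^2/2$ subject to $x\ge0$, from a small $x_0=Z_0>0$. Then $x_k=Z_k$ and $\mu_k=x_k^{2+2\tau}$, and its two steps are

$$\hat x_k=x_k+\frac{\mu_k-x_k^2}{2x_k},\qquad x_{k+1}=\hat x_k+\frac{\mu_k-\hat x_k^2}{2x_k}.$$

Thus $x_{k+1}/x_k\to3/8$, although the SOSC and nondegeneracy hold.

### 3.1. Starting point and Newton equations

**Procedure 3.1.** Given an input $(x_0,y_0,Z_{\rm in})$, set

$$S':=[X(x_0)-Z_{\rm in}]_+,\quad Z':=[Z_{\rm in}-X(x_0)]_+,\quad\rho:=\|\nabla_xL(x_0,y_0,Z')\|+\|G(x_0,S')\|.$$

If $\rho=0$, the input is a KKT point, and we stop. Otherwise set $\eta_0:=\rho^{1/200}$ and $\nu_0:=\eta_0^{40}$. (Near a KKT point, $\rho<1$.) With these parameters, set

$$u_0:=(x_0,S'+\psi(Z')),\quad w_0:=\mathcal C(u_0,y_0),\quad a:=\nabla_xL(x_0,\lambda_0)/\nu_0,\quad b:=\lambda_0+G(u_0)/t_0.$$

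By construction, $w_0$ solves (2.1) for $(\nu_0,\eta_0)$. The vectors $a$ and $b$ stay fixed from now on. Each iterate $w_k$ has parameters $(\nu_k,\eta_k)$ in the connected set

$$\mathcal P:=\{(\nu,\eta)\mid0<\eta\le\eta_0,\ 0<\nu\le\eta^{40}\}.$$

A *trial* starts from a target $(\nu,\eta)\in\mathcal P$ and a guess $(\hat u,\hat y)$. It forms $\hat w:=\mathcal C(\hat u,\hat y)$ and the single matrix $\hat M:=M(\hat w;\nu,\eta)$. It fails if $\hat S\not\succ0$ or $\hat M$ is singular. A *Newton step for a map $\Phi$* is defined by

$$\hat M\,(w^{(j+1)}-w^{(j)})=-\Phi(w^{(j)}). \tag{3.1}$$

A *two-step trial* takes two such steps for $r(\cdot;\nu,\eta)$ from $w^{(0)}=\hat w$. The result $w$ of a trial is accepted as $w_{k+1}$, with parameters $(\nu,\eta)$, if

$$S\succ0,\qquad\|r(w;\nu,\eta)\|\le\nu^{5/2},\qquad\|w-w_k\|\le\eta_0. \tag{3.2}$$

Otherwise the trial fails.

A *short step* is a two-step trial with guess $(u_k,y_k)$ and a target satisfying $|\nu/\nu_k-1|+|\eta-\eta_k|\le\nu_k$. Lemma 4.7 shows that short steps are always accepted. Hence finitely many of them reach any prescribed point of $\mathcal P$.

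### 3.2. Two-step method with one coefficient matrix

The index needed for extrapolation is unknown. We therefore try the terms of

$$1,\ 1,2,\ 1,2,3,\ 1,2,3,4,\ \dots \tag{3.3}$$

in turn. Termination tests are omitted, since we study infinite sequences.

**Algorithm 3.1.**

**Step 0.** (Initialize) Run Procedure 3.1.

**Step 1.** (Restart) Let $q$ be the next term of (3.3). Set $N:=72q$ and $\tau:=1/(72N)$. If $\eta'$ is the current value of $\eta$, use short steps along the curve $\nu=\eta^{40}$ to visit $\eta'/2,\dots,\eta'/2^N$. Store these $N$ nodes with their iterates.

**Step 2.** (Newton steps) Set $\eta_+:=\min\{\eta_k/2,\eta_k^{1+\tau}\}$. Let the guess be the $q$-extrapolation at $\eta_+$ of the stored values of $(u,y)$. Make a two-step trial with target $(\eta_+^{40},\eta_+)$.

**Step 3.** (Update) If the trial fails, go to Step 1. Otherwise replace the oldest stored node and iterate by the new ones, and go to Step 2.

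### 3.3. Multi-step method with a prescribed order

**Algorithm 3.2.**

**Step 0.** (Initialize) Choose an integer $\ell\ge2$, and run Procedure 3.1.

**Step 1.** (Restart) Let $q$ be the next term of (3.3). Set $N:=30\ell q$, $K:=30N$, $\eta:=\eta_k/2$ and $\nu:=\eta^K$. Reach $(\nu,\eta)$ by short steps. Take $(\nu,\eta)$ as the target and the $(u,y)$-part of the last iterate as the guess.

**Step 2.** (Newton steps) Form $\hat w$ and $\hat M$ for the target $(\nu,\eta)$.

- **Step 2.1.** For $i=0,\dots,N-1$, set $\eta^{[i]}:=\eta+i\eta^{30}/N$. Obtain $w^{[i]}$ by $\ell K$ steps (3.1) for $r(\cdot;\nu,\eta^{[i]})$ from $\hat w$. The result of the trial is $w^{[0]}$.
- **Step 2.2.** Take $\ell K$ steps (3.1) for $r_0$ from $w^{[0]}$. Let $u^\circ$ be the $u$-part of the last point.

**Step 3.** (Update) If the trial fails, go to Step 1. Otherwise set $(\nu_+,\eta_+):=(\nu^\ell,\eta^\ell)$, and let $(\tilde u,\tilde y)$ be the $q$-extrapolation at $\eta_+$ of the data $(u^{[i]},y^{[i]})$. Go to Step 2 with target $(\nu_+,\eta_+)$ and guess

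$$\hat u:=u^\circ+\frac{\nu_+}{\nu}(\tilde u-u^\circ),\qquad\hat y:=\tilde y.$$

The additional variables do not enlarge the matrix to be factorized. Work in an eigenbasis of $\hat S$, with eigenvalues $s_i$, and put $D_{ij}:=D(s_i,s_j)$. Up to known terms, the last two blocks of (3.1) give $\Delta\Lambda_{ij}=-D_{ij}\Delta S_{ij}$. Since $1+tD_{ij}\ge1-\eta^5>0$, we can also eliminate $\Delta S$. What remains has order $n+m$, as in [18]:

$$\begin{bmatrix}\nabla^2_{xx}L+H&-J_g^\top\\J_g&tI\end{bmatrix},\qquad H_{kl}:=\sum_{i,j}\frac{D_{ij}}{1+tD_{ij}}(A_k)_{ij}(A_l)_{ij}.$$

## 4. Local and Superlinear Convergence of Algorithms 3.1 and 3.2

We first show that (2.1) has a locally unique solution and derive an error bound. We then approximate this solution by a semialgebraic map. Finally we analyze the Newton steps and the extrapolation.

### 4.1. Assumptions and their consequences

Fix a KKT point $(x^*,y^*,Z^*)$, and put

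$$X^*:=X(x^*),\quad u^*:=(x^*,X^*),\quad\lambda^*:=(y^*,Z^*),\quad w^*:=(u^*,y^*,Z^*,0).$$

Let $\Pi^*$ be the orthogonal projector onto $\ker X^*$. Write $\mathcal A:=\mathcal A(x^*)$ and $Q:=\nabla^2_{xx}L(x^*,\lambda^*)$. The critical cone is

$$C(x^*)=\{h\mid J_g(x^*)h=0,\ \Pi^*(\mathcal Ah)\Pi^*\succeq0,\ \nabla f(x^*)^\top h=0\}.$$

**Assumption 1.**

- **(A1)** The second derivatives of $f$, $g$ and $X$ are Lipschitz continuous near $x^*$.
- **(A2)** $h^\top Qh+2\operatorname{tr}\big(Z^*(\mathcal Ah)X^{*\dagger}(\mathcal Ah)\big)>0$ for all $h\in C(x^*)\setminus\{0\}$.

Assumption 1 is in force throughout this section. The hypotheses of [18] imply it. Their SOSC involves a supremum over the multipliers, but their other assumptions make the multiplier unique.

The converse fails. For $f(x)=\|x\|^2$ and $X(x)=\begin{bmatrix}0&x_1\\x_1&x_2\end{bmatrix}$, Assumption 1 holds at $x^*=0$ with each multiplier $\operatorname{diag}(z,0)$, $z\ge0$. None of these is strictly complementary, and $X(x)\succ0$ has no solution.

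For $S$ near $X^*$, the eigenvalues of $S$ split into *small* ones, close to zero, and *large* ones, bounded below by a positive constant. The spectral projector $\Pi=\Pi(S)$ of the small eigenvalues is Lipschitz continuous, and $\Pi(X^*)=\Pi^*$. Since $X^*\Pi^*=0$ and $(I-\Pi)\Pi=0$,

$$\|\Pi X^*\Pi\|\lesssim\|S-X^*\|^2,\qquad\|\Pi^*S\Pi^*\|\lesssim\|S\Pi\|+\|S-X^*\|^2. \tag{4.1}$$

The next lemma contains all that we use of (A2). Part (b) is an analogue of the error bound for noncritical multipliers [9]. The proof is in Appendix A.

**Lemma 4.1.** *There are $c,C>0$ such that the following hold for $(u,\lambda)$ and $(u',\lambda')$ near $(u^*,\lambda^*)$.*

*(a) If $S\succeq0$, and $Y\succeq0$ is near $Z^*$ and commutes with $S$, then*

$$c\|u-u^*\|^2\le(x-x^*)^\top\nabla_xL(x,\lambda)+\langle\lambda-\lambda^*,G(u)\rangle+C\|G(u)\|^2+\langle Y,S\rangle+\langle\Lambda-Y,S-X^*\rangle.$$

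*(b) With $F(u,\lambda):=(\nabla_xL(x,\lambda),G(u),S\circ\Lambda)$,*

$$c\|u-u'\|\le\|F(u,\lambda)-F(u',\lambda')\|+\|\Pi^*(S-S')\Pi^*\|+\|u'-u^*\|\,\|\lambda-\lambda'\|.$$

The following lemma is proved in Appendix B.

**Lemma 4.2.** *As the input of Procedure 3.1 tends to $(x^*,y^*,Z^*)$ with $\rho>0$, we have $\eta_0\to0$, $a\to0$, $b\to\lambda^*$ and $w_0\to w^*$.*

Fix $\delta>0$ so small that (A1), (4.1) and Lemma 4.1 apply on

$$\mathcal V:=\{w\mid\|w-w^*\|\le\delta\}$$

whenever $\|Y-Z^*\|\le2\delta$. Up to and including Lemma 4.7, all implied constants depend only on the problem and $w^*$. We assume that the input is so close to $(x^*,y^*,Z^*)$ that $\eta_0$, $\|a\|$, $\|b-\lambda^*\|$ and $\|w_0-w^*\|$ are small relative to these finitely many constants. In particular, a positive power of $\eta$ absorbs any such constant.

Let $(\nu,\eta)\in\mathcal P$. A point $w\in\mathcal V$ with $S\succ0$ is called *admissible* if $\|r(w;\nu,\eta)\|\le\eta\mu$, and *accurate* if $\|r(w;\nu,\eta)\|\le\nu^{5/2}$. Accurate points are admissible. We denote the four blocks of $r(w;\nu,\eta)$ by $R_1,\dots,R_4$, and put

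$$R:=\|(R_1,R_2,R_3,R_4)\|,\qquad R':=\|(R_2,R_3,R_4)\|.$$

**Lemma 4.3.** *Every admissible point satisfies $Z,V\succ0$, $\|w-w^*\|\le\delta/4$ and $\|u-u^*\|\lesssim\nu$. All eigenvalues of $S$ are $\gtrsim\mu$, and the small ones are $\lesssim\nu\eta^3$.*

*Proof.* The matrices $S$, $S\circ Z$ and $(S+\nu I)\circ V$ are positive definite. Testing the last two on eigenvectors of $Z$ and $V$ gives $Z,V\succ0$. In an eigenbasis of $S$ we have $s_iZ_{ii}\ge\mu/2$, so $s_i\gtrsim\mu$.

Put $Y:=\mu S^{-1}$, $\tilde V:=\eta\nu(S+\nu I)^{-1}$ and $E:=\Lambda-\varphi(S)$. Then

$$(Z-Y)_{ij}=\frac{2(R_3)_{ij}}{s_i+s_j},\qquad(V-\tilde V)_{ij}=\frac{2(R_4)_{ij}}{s_i+s_j+2\nu}. \tag{4.2}$$

Hence $\|Z-Y\|\lesssim\eta$, $\|V\|\lesssim\eta$, and

$$\|\Pi E\Pi\|\lesssim R'/\mu\le\eta,\qquad\|E-\Pi E\Pi\|\lesssim R',\qquad|\langle E,S\rangle|\lesssim R'. \tag{4.3}$$

We apply Lemma 4.1(a) with this $Y$, so that $\langle Y,S\rangle=p\mu$ and $\Lambda-Y=E-\tilde V$. Let $\sigma:=\|u-u^*\|$. By (4.1) and (4.3),

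$$\langle E-\tilde V,S-X^*\rangle=-\sum_{s_i\text{ small}}\frac{\eta\nu s_i}{s_i+\nu}+O(\mu+\eta\sigma^2+\nu\sigma).$$

Since $G(u)=R_2-t(\lambda-b)$, we have $\|G(u)\|^2\lesssim\mu$ and

$$\langle\lambda-\lambda^*,G(u)\rangle\le\tfrac t2\big(\|b-\lambda^*\|^2-\|\lambda-\lambda^*\|^2\big)+O(\mu).$$

Also $\|\nabla_xL(x,\lambda)\|\lesssim\nu$. Applying Young's inequality to $\nu\sigma$ and using $\nu^2\le\mu$, we obtain

$$\frac c2\sigma^2+\frac t2\|\lambda-\lambda^*\|^2+\sum_{s_i\text{ small}}\frac{\eta\nu s_i}{s_i+\nu}\le\frac t2\|b-\lambda^*\|^2+O(\mu).$$

It follows that $\sigma^2\lesssim t$ and $\|\lambda-\lambda^*\|\lesssim\|b-\lambda^*\|+\eta$. Together with $\|V\|\lesssim\eta$, this gives $\|w-w^*\|\le\delta/4$. For small $s_i$, it also follows that $s_i/(s_i+\nu)\lesssim\eta^3$, that is, $s_i\lesssim\nu\eta^3$.

Finally,

$$F(u,\lambda)=\big(R_1+\nu a,\ R_2-t(\lambda-b),\ R_3-R_4+\nu V+(\mu-\eta\nu)I\big) \tag{4.4}$$

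is $O(\nu)$, and $\|\Pi^*S\Pi^*\|\lesssim\nu\eta^3+\sigma^2\lesssim\nu$ by (4.1). Lemma 4.1(b) with $(u',\lambda')=(u^*,\lambda^*)$ yields $\sigma\lesssim\nu$. □

We measure errors in the scaled norm $\|(\Delta u,\Delta v)\|_\nu:=\|\Delta u\|/\nu+\|\Delta v\|$.

**Lemma 4.4.** *For each $(\nu,\eta)\in\mathcal P$, system (2.1) has exactly one solution $\bar w=\bar w(\nu,\eta)$ in $\mathcal V$. Every admissible $w$ satisfies*

$$\|u-\bar u\|\lesssim\eta^{-8}R,\qquad\|v-\bar v\|\lesssim\eta^{-8}\Big(\frac{\|R_1\|}{\sqrt\nu}+\frac{R'}\nu\Big), \tag{4.5}$$

*and in particular $\|w-\bar w\|_\nu\lesssim R/(\nu\eta^8)$. Moreover,*

$$\|\Delta\|_\nu\lesssim\frac{\|M(\bar w;\nu,\eta)\Delta\|}{\nu\eta^8}\quad\text{for all }\Delta. \tag{4.6}$$

*Proof.* First let $\bar w\in\mathcal V$ be any solution. Write $\Delta w:=w-\bar w$, and put

$$\bar\Pi:=\Pi(\bar S),\qquad\alpha:=\|\Delta\lambda\|,\qquad\beta:=\|\Pi\,\Delta S\,\bar\Pi\|.$$

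From (4.2) and $\tilde V-\bar V=-\eta\nu(S+\nu I)^{-1}\Delta S(\bar S+\nu I)^{-1}$, we get

$$\|\Delta V\|\lesssim(R'+\beta)/\nu+\|\Delta S\|. \tag{4.7}$$

By (4.4),

$$F(u,\lambda)-F(\bar u,\bar\lambda)=(R_1,\ R_2-t\Delta\lambda,\ R_3-R_4+\nu\Delta V).$$

By Lemma 4.3, the differences $\bar u-u^*$, $\Pi-\Pi^*$ and $\bar\Pi-\Pi^*$ are $O(\nu)$. Hence Lemma 4.1(b) gives, after absorbing a term $O(\nu\|\Delta S\|)$,

$$\|\Delta u\|\lesssim R+\nu\alpha+\beta. \tag{4.8}$$

Next, multiply $R_1=\nabla_xL(x,\lambda)-\nabla_xL(\bar x,\bar\lambda)$ by $\Delta x$. Taylor's theorem gives

$$\Delta x^\top R_1=-\langle\Delta\lambda,G(u)-G(\bar u)\rangle-\langle\Delta\Lambda,\Delta S\rangle+O(\|\Delta x\|^2).$$

Since $G(u)-G(\bar u)=R_2-t\Delta\lambda$,

$$t\alpha^2-\langle\Delta\Lambda,\Delta S\rangle\lesssim\|R_1\|^2+\|\Delta u\|^2+R'\alpha. \tag{4.9}$$

Here $\Delta\Lambda=E+\varphi(S)-\varphi(\bar S)$. Let $\xi_i$ and $\bar\xi_j$ be orthonormal eigenvectors of $S$ and $\bar S$. By (2.2),

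$$-\langle\varphi(S)-\varphi(\bar S),\Delta S\rangle=\sum_{i,j}D(s_i,\bar s_j)\,(\xi_i^\top\Delta S\,\bar\xi_j)^2.$$

If $s_i$ and $\bar s_j$ are both small, Lemma 4.3 gives $\mu/(s_i\bar s_j)\gtrsim1/\nu$, while the subtracted term in $D$ is at most $\eta/\nu$. So $D(s_i,\bar s_j)\gtrsim1/\nu$. In all other cases, $D(s_i,\bar s_j)\ge-O(\eta)$. Furthermore, (4.3) and $\|\Pi-\bar\Pi\|\lesssim\|\Delta S\|$ give

$$|\langle E,\Delta S\rangle|\lesssim R'\beta/\mu+\|\Delta S\|^2+R'\|\Delta S\|.$$

Inserting these estimates and (4.8) into (4.9), we find

$$t\alpha^2+\beta^2/\nu\lesssim R^2+\nu^2\alpha^2+\beta^2+R'\alpha+R'\beta/\mu.$$

The terms $\nu^2\alpha^2$ and $\beta^2$ are absorbed by the left side. Young's inequality then yields

$$t\alpha^2+\beta^2/\nu\lesssim\|R_1\|^2+R'^2/(\nu\eta^{12}).$$

Therefore

$$\alpha\lesssim\frac{\|R_1\|}{\sqrt\nu\,\eta^2}+\frac{R'}{\nu\eta^8},\qquad\beta\lesssim\sqrt\nu\,\|R_1\|+\frac{R'}{\eta^6}.$$

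With (4.7), (4.8) and $\Delta Z=\Delta\Lambda+\Delta V$, this proves (4.5), and hence uniqueness. The point $\bar w+s\Delta$ is admissible for small $s$, so letting $s\to0$ in (4.5) proves (4.6).

It remains to prove existence. The set of parameters for which $\mathcal V$ contains a solution includes $(\nu_0,\eta_0)$. It is open in $\mathcal P$ by (4.6), the implicit function theorem and $\|\bar w-w^*\|\le\delta/4$. It is closed in $\mathcal P$ because $\mathcal V$ is compact and the eigenvalues of $\bar S$ are $\gtrsim\mu$. Since $\mathcal P$ is connected, this set is all of $\mathcal P$. □

We record three further estimates. Let $(\nu,\eta),(\nu',\eta')\in\mathcal P$, and suppose that $\theta:=|\nu'/\nu-1|+|\eta'-\eta|\le\eta^8$. The two residual maps differ by $O(\nu\theta)$ on $\mathcal V$. Thus $\bar w(\nu',\eta')$ is admissible for $(\nu,\eta)$, and

$$\|\bar w(\nu',\eta')-\bar w(\nu,\eta)\|_\nu\lesssim\eta^{-8}\theta. \tag{4.10}$$

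The derivative $\partial_vr$ does not depend on $v$. Hence, for $w,w'\in\mathcal V$, (A1) gives

$$\begin{aligned}\|(M(w;\nu,\eta)-M(w';\nu',\eta'))\Delta\|&\lesssim\|w-w'\|\|\Delta u\|+(\|u-u'\|+\nu\theta)\|\Delta v\|\\&\lesssim\nu(\|w-w'\|_\nu+\theta)\|\Delta\|_\nu.\end{aligned} \tag{4.11}$$

Lastly, $\mathcal K:=\{(u^*,v)\mid r_0(u^*,v)=0\}$ is an affine subspace containing $w^*$. Let $w^\flat$ be the orthogonal projection of $w$ onto $\mathcal K$. It lies in $\mathcal V$ whenever $w$ does. Since $r_0(u^*,\cdot)$ is affine,

$$\|w-w^\flat\|\lesssim\|u-u^*\|+\|r_0(u^*,v)\|. \tag{4.12}$$

For admissible $w$, the right side is $O(\nu)$ by Lemma 4.3.

**Lemma 4.5.** *(a) There is a semialgebraic map $w^{\rm s}:\mathcal P\to\mathcal V$ such that*

$$\|u^{\rm s}-\bar u\|\lesssim\nu^2\eta^{-8},\qquad\|v^{\rm s}-\bar v\|\lesssim\nu^{3/2}\eta^{-8}.$$

*(b) Let $\omega(\nu,\eta):=((\bar u-u^*)/\nu,\ \bar y)$. There is a bounded semialgebraic function $\omega_0$ on $(0,\eta_0]$ such that $\|\omega(\nu,\eta)-\omega_0(\eta)\|\lesssim\nu\eta^{-8}$ on $\mathcal P$.*

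*Proof.* (a) Let $R_1^{\rm T},\dots,R_4^{\rm T}$ be the blocks of (2.1) when $f$, $g$ and $X$ are replaced by their second-order Taylor polynomials at $x^*$. On $\mathcal V$, (A1) gives

$$R_1^{\rm T}-R_1=O(\|x-x^*\|^2),\qquad R_2^{\rm T}-R_2=O(\|x-x^*\|^3),$$

and the last two blocks are unchanged. Consider the set of $w\in\mathcal V$ with

$$S\succ0,\quad\|u-u^*\|\le C_1\nu,\quad\|R_1^{\rm T}\|\le C_2\nu^2,\quad\|R_2^{\rm T}\|\le C_2\nu^3,\quad R_3^{\rm T}=R_4^{\rm T}=0.$$

It depends semialgebraically on $(\nu,\eta)$. For suitable $C_1$ and $C_2$ it contains $\bar w$, by Lemma 4.3. Let $w^{\rm s}$ be a selection given by (F1). Its true residuals satisfy $\|R_1\|\lesssim\nu^2$ and $R'\lesssim\nu^3$. So $w^{\rm s}$ is admissible, and (4.5) proves (a).

(b) Put $d:=\bar w-\bar w^\flat$, which is $O(\nu)$ by (4.12). For $s\in[0,1]$, let

$$\chi(s):=r(\bar w^\flat+sd;\,s\nu,\eta).$$

Then $\chi(0)=\chi(1)=0$, and $\chi'$ is Lipschitz continuous with constant $O(\nu^2)$. Hence $\|\chi(s)\|\lesssim s\nu^2$. For $s>0$, the slack matrix of $\bar w^\flat+sd$ is $(1-s)X^*+s\bar S\succ0$. This point is therefore admissible for $(s\nu,\eta)$, and Lemma 4.4 gives

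$$\|\bar w^\flat+sd-\bar w(s\nu,\eta)\|_{s\nu}\lesssim\nu\eta^{-8}.$$

The $u$-part of $\bar w^\flat+sd$ is $u^*+s(\bar u-u^*)$, and its $y$-part is $\bar y+O(\nu)$. Thus

$$\|\omega(s\nu,\eta)-\omega(\nu,\eta)\|\lesssim\nu\eta^{-8}\quad\text{for all }s\in(0,1].$$

By the Cauchy criterion, $\omega_0(\eta):=\lim_{\nu\to0}\omega(\nu,\eta)$ exists and satisfies the stated estimate. It is bounded by Lemma 4.3. By (a), it equals $\lim_{\nu\to0}((u^{\rm s}-u^*)/\nu,\ y^{\rm s})$, so it is semialgebraic by (F1). □

### 4.2. Proof of superlinear convergence

The *error of a guess* for the target $(\nu,\eta)\in\mathcal P$ is

$$\varepsilon:=\|\hat u-\bar u(\nu,\eta)\|/\nu+\|\hat y-\bar y(\nu,\eta)\|.$$

**Lemma 4.6.** *If $\varepsilon\le\eta^{28}$, then $\hat S\succ0$, $\hat M$ is nonsingular, and the following hold.*

*(a) If moreover $\varepsilon\le\nu^{1/2}\eta^{10}$, the result of the two-step trial is accurate.*

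*(b) In Step 2 of Algorithm 3.2, each $w^{[i]}$ is accurate for $(\nu,\eta^{[i]})$, and $\|u^\circ-u^*\|\le\nu^{\ell+1}$.*

*Proof.* We have $\|\hat S-\bar S\|\le\nu\varepsilon\le\mu\eta^{22}$, so the eigenvalues of $\hat S$ are $\gtrsim\mu$. The resolvent identity gives

$$\|\hat Z-\bar Z\|\lesssim\nu\varepsilon/\mu,\qquad\|\hat V-\bar V\|\lesssim\varepsilon.$$

Hence $\|\hat w-\bar w\|_\nu\lesssim\eta^{-6}\varepsilon\le\eta^{22}$. By (4.6) and (4.11), $\hat M$ is nonsingular and

$$\|\hat M^{-1}\zeta\|_\nu\lesssim\|\zeta\|/(\nu\eta^8)\quad\text{for all }\zeta. \tag{4.13}$$

Consider the steps for $r(\cdot;\nu,\eta')$, where $\eta'=\eta$ in (a) and $\eta'=\eta^{[i]}$ in (b). In case (b) we have $\eta\le\eta_0/2$, so $(\nu,\eta')\in\mathcal P$. Put

$$e_j:=\|w^{(j)}-\bar w(\nu,\eta')\|_\nu,\qquad\varepsilon_0:=\eta^{-6}\varepsilon+\eta^{-8}(\eta'-\eta)\le2\eta^{22}.$$

By (4.10), $e_0\lesssim\varepsilon_0$. The scaled ball of radius $e_0$ about $\bar w(\nu,\eta')$ lies in $\mathcal V$, and $S\succ0$ on it. On this ball, (4.11) gives

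$$\|(M(w;\nu,\eta')-\hat M)\Delta\|\lesssim\nu\varepsilon_0\|\Delta\|_\nu.$$

Integrate this along the segment from $\bar w(\nu,\eta')$ to $w^{(j)}$, and then along the segment from $w^{(j)}$ to $w^{(j+1)}$. By (4.13) and induction, the points stay in the ball and

$$e_{j+1}\lesssim\eta^{-8}\varepsilon_0e_j,\qquad\|r(w^{(j+1)};\nu,\eta')\|\lesssim\nu\varepsilon_0e_j.$$

In (a), $\varepsilon_0\le\nu^{1/2}\eta^4$. The residual after two steps is therefore $\lesssim\nu\eta^{-8}\varepsilon_0^3\le\nu^{5/2}\eta^4$, which proves (a). In (b), $e_j\le\eta^{2j+2}$. The residual after $\ell K$ steps is therefore at most $\nu\eta^{2\ell K}\le\nu^{5/2}$.

It remains to treat Step 2.2. For a point $w$, put $d:=\|w-w^\flat\|$ and $\varrho:=\|w-\hat w\|+\nu$. Suppose that $d\lesssim\nu$ and $\varrho\le\eta^{10}$. Since $r_0(w^\flat)=0$, the vector

$$\zeta:=r_0(w)-\hat M(w-w^\flat)$$

satisfies $\|\zeta\|\lesssim\varrho d$. The next point is $w^+=w^\flat-\Delta$, where $\Delta:=\hat M^{-1}\zeta$. Since $\hat u-u^*=O(\nu)$,

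$$r_0(u^*,v^+)=-\partial_vr_0(u^*)\Delta v=-\zeta+O(\nu\|\Delta\|_\nu).$$

By (4.12) and (4.13), the new distance $d^+$ to $\mathcal K$ and the step length satisfy

$$d^+\lesssim\eta^{-8}\varrho d,\qquad\|w^+-w\|\lesssim\eta^{-8}\varrho d/\nu.$$

At $w^{[0]}$ we have $d_0\lesssim\nu$ and $\varrho_0\lesssim\eta^{22}$. So $d_1\le\eta^{13}\nu$, and the first step has length $O(\eta^{14})$.

Now let $j\ge1$, and suppose that $d_j\le\eta^{12+j}\nu$ and $\varrho_j\le\eta^{10}$. Then $d_{j+1}\le\eta^{13+j}\nu$, and the step has length $O(\eta^{14+j})$. The lengths sum to $O(\eta^{14})$, so $\varrho_{j+1}\le\eta^{10}$. By induction,

$$\|u^\circ-u^*\|\le d_{\ell K}\le\nu\eta^{\ell K}=\nu^{\ell+1}.\qquad\square$$

**Lemma 4.7.** *All iterates are accurate, and all short steps are accepted.*

*Proof.* The point $w_0$ is accurate. Suppose that $w_k$ is accurate. By Lemma 4.3, any $w$ satisfying (3.2) has $\|w-w^*\|\le\delta/4+\eta_0\le\delta$, and so it is accurate.

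For a short step, Lemma 4.4 and (4.10) give

$$\varepsilon\le\|w_k-\bar w(\nu,\eta)\|_\nu\lesssim\nu\eta^{-8}\le\nu^{1/2}\eta^{12}.$$

By Lemma 4.6(a), the result $w$ is accurate. Lemma 4.4 then gives $\|w-w_k\|\lesssim\nu\eta^{-8}\le\eta^{32}$. Hence (3.2) holds. □

From now on, constants and the meaning of "small $\eta$" may also depend on the input and on $q$, $K$ and $\ell$. No further restriction is placed on the input.

**Lemma 4.8.** *Fix an integer $K\ge40$. There are a KKT point $(x^*,y^\infty,Z^\infty)$ and a number $\gamma>0$ with the following property. As $\eta\to0$, the points $w$ that are accurate for $(\eta^K,\eta)$ converge uniformly to $(u^*,y^\infty,Z^\infty,0)$, and*

$$e:=\|(x,y,Z)-(x^*,y^\infty,Z^\infty)\|\asymp\eta^\gamma.$$

*Proof.* By Lemmas 4.4 and 4.5(a),

$$\|w-w^{\rm s}(\eta^K,\eta)\|\lesssim\nu^{3/2}\eta^{-8}\le\mu\eta^6. \tag{4.14}$$

By (F2), $w^{\rm s}(\eta^K,\eta)$ has a limit. Since $u\to u^*$, $V\to0$, $Z\succ0$ and $r\to0$, the limit has the stated form and gives a KKT point.

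We claim that $e\gtrsim\mu$. Let $B$ be the matrix part of $b$. Lemma 4.3 and (4.2) give $V=\eta\Pi^*+O(\eta^4)$. Hence the second block of $r$ gives

$$S=X^*+t(Z^\infty-B-\eta\Pi^*)+O(e+t\eta^4).$$

Insert this into the third block, and use $X^*Z^\infty=0$ and $\Pi^*Z^\infty=Z^\infty$. We obtain

$$t\,\|(Z^\infty-B)\circ Z^\infty-\eta Z^\infty-\eta^2I\|\lesssim e+t\eta^4.$$

The matrix on the left is a nonzero polynomial of degree two in $\eta$. Its norm is therefore $\gtrsim\eta^2$ for small $\eta$. Thus $e\gtrsim t\eta^2=\mu$.

By the claim and (4.14), $e$ is comparable to the same distance computed at $w^{\rm s}(\eta^K,\eta)$. For small $\eta$, the latter is a positive semialgebraic function tending to zero. By (F2), it is comparable to a positive power of $\eta$. □

We now prove the main results. In both of them, we write

$$e_k:=\|(x_k,y_k,Z_k)-(x^*,y^\infty,Z^\infty)\|.$$

**Theorem 4.1.** *Suppose that Assumption 1 holds. Let the input be sufficiently close to $(x^*,y^*,Z^*)$ and not itself a KKT point. Then Algorithm 3.1 is well defined, its iterates satisfy $S_k,Z_k,V_k\succ0$, and it restarts only finitely often. The sequence $(x_k,y_k,Z_k)$ converges to a KKT point $(x^*,y^\infty,Z^\infty)$, and*

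$$e_{k+1}\asymp e_k^{1+\tau}\quad\text{for all large }k,$$

*where $\tau>0$ is the value set at the last restart. In particular, the convergence is Q-superlinear.*

*Proof.* Lemmas 4.3 and 4.7 give well-definedness and positivity. Let $q$ be an index of $w^{\rm s}(\eta^{40},\eta)$. We show that if a restart uses this $q$ at a sufficiently small $\eta$, then no later trial fails.

List the stored nodes and the target $\eta_+$ in decreasing order, and let $\bar\eta$ be the largest. Consecutive values $\eta'>\eta''$ satisfy

$$\tfrac12(\eta')^{1+\tau}\le\eta''\le\tfrac12\eta'.$$

The upper bound gives $|l_i|\le(1-2^{-1/q})^{-(N-1)}$. Since $(1+\tau)^N\le\exp(1/72)\le72/71$, the lower bound gives $\bar\eta^{72}\lesssim\eta_+^{71}$.

By Lemmas 4.4 and 4.5(a), the stored values of $u$ and $y$ differ from $u^{\rm s}$ and $y^{\rm s}$ by $O(\bar\eta^{72})$ and $O(\bar\eta^{52})$, respectively. The same bounds hold for $\bar u$ and $\bar y$ at the target. As $N/q=72$, (2.3) yields

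$$\varepsilon\lesssim\bar\eta^{72}/\eta_+^{40}+\bar\eta^{52}\lesssim\eta_+^{31}.$$

For small $\bar\eta$, it follows that $\varepsilon\le\eta_+^{30}=\nu_+^{1/2}\eta_+^{10}$, where $\nu_+=\eta_+^{40}$. By Lemma 4.6(a), the result of the trial is accurate. By Lemma 4.8, it and $w_k$ are close to a common limit, so the last condition of (3.2) also holds. The trial is therefore accepted.

Each restart at least halves $\eta$, and $q$ occurs infinitely often in (3.3). Infinitely many restarts would thus include one after which no trial fails, a contradiction.

After the last restart, whichever term of (3.3) it uses, $\eta_k\to0$ and eventually $\eta_{k+1}=\eta_k^{1+\tau}$. Lemma 4.8 with $K=40$ gives $e_k\asymp\eta_k^\gamma$, which completes the proof. □

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, let $\ell\ge2$ be any integer. Then Algorithm 3.2 is well defined, its iterates satisfy $S_k,Z_k,V_k\succ0$, and it restarts only finitely often. Each trial uses one coefficient matrix, and the number of Newton equations per trial is bounded along the run. The sequence $(x_k,y_k,Z_k)$ converges to a KKT point $(x^*,y^\infty,Z^\infty)$, and*

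$$e_{k+1}\asymp e_k^{\ell}\quad\text{for all large }k.$$

*Proof.* Well-definedness and positivity follow as before. Let $q$ be an index of $\omega_0$, and consider a restart that uses this $q$ at a sufficiently small $\eta$. We show by induction that every later guess in Step 2 satisfies $\varepsilon\le\eta^{28}$. Lemmas 4.6(b) and 4.8 then show that every later trial is accepted.

The first guess comes from an accurate point. Hence $\varepsilon\lesssim\nu^{3/2}\eta^{-8}$, which suffices.

Suppose that the bound holds for the target $(\nu,\eta)$. By Lemmas 4.6(b), 4.4 and 4.5(b),

$$\big((u^{[i]}-u^*)/\nu,\ y^{[i]}\big)=\omega_0(\eta^{[i]})+O(\nu\eta^{-8}).$$

The nodes satisfy $|z_i-z_j|\gtrsim\eta^{29+1/q}$ for $i\ne j$, and $|z_+-z_j|\lesssim\eta^{1/q}$. So $|l_i|\lesssim\eta^{-29(N-1)}$. Since $\sum_il_i=1$, $N/q=30\ell$ and $\nu=\eta^{30N}$, (2.3) gives

$$\big\|\big((\tilde u-u^*)/\nu,\ \tilde y\big)-\omega_0(\eta_+)\big\|\lesssim\eta^{30\ell}+\eta^{N+21}\lesssim\eta_+^{30}.$$

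By the definition of the new guess and Lemma 4.6(b),

$$\Big\|\frac{\hat u-u^*}{\nu_+}-\frac{\tilde u-u^*}{\nu}\Big\|\le\frac{\|u^\circ-u^*\|}{\nu_+}\le\nu\le\eta_+^{30}.$$

Lemma 4.5(b) also gives $\|\omega(\nu_+,\eta_+)-\omega_0(\eta_+)\|\lesssim\eta_+^{30}$. The error of the new guess is therefore $O(\eta_+^{30})$, and hence at most $\eta_+^{28}$ for small $\eta$. This completes the induction.

As in Theorem 4.1, there are only finitely many restarts. After the last one, $N$ and $K$ are fixed. Eventually every trial solves $(N+1)\ell K$ equations with one matrix, and $\eta_{k+1}=\eta_k^\ell$. Lemma 4.8 gives $e_k\asymp\eta_k^\gamma$, which completes the proof. □

If the multiplier is unique, as in [18], the limit in both theorems is $(x^*,y^*,Z^*)$.

Points with $X(x)\succ0$ can be recovered whenever $X^*+\mathcal Ah\succ0$ for some $h$, which holds under nondegeneracy. Indeed, Lemma 4.3 gives, for large $k$,

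$$X(x_k+\nu_kh)=(1-\nu_k)S_k+\nu_k(X^*+\mathcal Ah)+O(\nu_k\eta_k^4)\succ0.$$

## 5. Concluding Remarks

Given Lipschitz continuous second derivatives and the SOSC at a KKT point, two Newton equations with one matrix per iteration suffice for local Q-superlinear convergence. A bounded number of equations with one matrix gives any prescribed integer order. Neither strict complementarity nor a constraint qualification is required, and the input need not be centered.

These results are theoretical. The order $1+1/(5184q)$ of the two-step method is close to one, whereas [18] obtains any order below $3/2$ under its stronger assumptions. The multi-step method solves many equations per matrix. The exponents were chosen for simple proofs and are unsuitable for fixed-precision arithmetic. Finally, we have not bounded the number of short steps before the last restart.

## Appendix A.

*Proof of Lemma 4.1.* (a) Put $d:=x-x^*$. As $(x,\lambda)\to(x^*,\lambda^*)$, Taylor's theorem gives

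$$d^\top\nabla_xL(x,\lambda)=d^\top Qd-\langle\lambda-\lambda^*,G(u)\rangle-\langle\Lambda-Z^*,S-X^*\rangle+o(\|d\|^2).$$

Hence the right side of (a) equals

$$d^\top Qd+\langle Z^*,S\rangle+\langle Y,X^*\rangle+C\|G(u)\|^2+o(\|d\|^2). \tag{A.1}$$

The three middle terms are nonnegative.

Suppose that (a) is false. Then there is a sequence $(u_j,\lambda_j,Y_j)\to(u^*,\lambda^*,Z^*)$ that violates it with $c=1/j$ and $C=j$. We drop the index $j$ from the variables. Necessarily $\sigma:=\|u-u^*\|>0$, and we may assume that $(u-u^*)/\sigma\to(h,U)\ne0$.

By (A.1), $G(u)=o(\sigma)$ and $\langle Z^*,S\rangle=O(\sigma^2)$. Therefore

$$J_g(x^*)h=0,\qquad U=\mathcal Ah,\qquad\nabla f(x^*)^\top h=\langle Z^*,U\rangle=0.$$

Since $S\succeq0$, we also have $\Pi^*U\Pi^*\succeq0$. Thus $h\in C(x^*)\setminus\{0\}$.

Let $T:=(S(I-\Pi))^\dagger$. Then $T\to X^{*\dagger}$ and $S\succeq STS$. As $Z^*X^*=0$,

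$$\langle Z^*,S\rangle\ge\langle Z^*,(S-X^*)T(S-X^*)\rangle=\sigma^2\operatorname{tr}(Z^*UX^{*\dagger}U)+o(\sigma^2).$$

Next,

$$X^*\Pi=(I-\Pi^*)(X^*-S)\Pi+(I-\Pi^*)(\Pi-\Pi^*)S\Pi,$$

and the last term is $O(\sigma^2)$. So $X^*\Pi/\sigma\to-(I-\Pi^*)U\Pi^*$. Since $Y\succeq0$ commutes with $\Pi$,

$$\langle Y,X^*\rangle\ge\langle Y,\Pi X^*X^{*\dagger}X^*\Pi\rangle=\sigma^2\operatorname{tr}(Z^*UX^{*\dagger}U)+o(\sigma^2).$$

Dividing (A.1) by $\sigma^2$ and passing to the limit, we get $h^\top Qh+2\operatorname{tr}(Z^*UX^{*\dagger}U)\le0$. This contradicts (A2).

(b) Suppose that $F'(u^*,\lambda^*)(h,U,\xi,W)=0$ and $\Pi^*U\Pi^*=0$. The first equation means

$$Qh=J_g(x^*)^\top\xi+\mathcal A^*W,\quad J_g(x^*)h=0,\quad U=\mathcal Ah,\quad X^*\circ W+U\circ Z^*=0,$$

where $\mathcal A^*$ is the adjoint of $\mathcal A$. Choose an orthonormal basis in which $X^*=\operatorname{diag}(X_1,0)$ with $X_1\succ0$, and $Z^*=\operatorname{diag}(0,Z_2)$. Then $U_{22}=0$, so $h\in C(x^*)$. The last equation gives $W_{11}=0$ and $W_{12}=-X_1^{-1}U_{12}Z_2$. Consequently,

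$$h^\top Qh=\langle W,U\rangle=-2\operatorname{tr}(Z^*UX^{*\dagger}U),$$

and (A2) forces $h=0$ and $U=0$.

By linear algebra, it follows that for all $(h,U,\xi,W)$,

$$\|(h,U)\|\lesssim\|F'(u^*,\lambda^*)(h,U,\xi,W)\|+\|\Pi^*U\Pi^*\|.$$

Since $F$ is of class $C^1$ and affine in $\lambda$,

$$F(u,\lambda)-F(u',\lambda')=F'(u^*,\lambda^*)(u-u',\lambda-\lambda')+o(\|u-u'\|)+O(\|u'-u^*\|\,\|\lambda-\lambda'\|)$$

as both points tend to $(u^*,\lambda^*)$. The last two relations give (b). □

## Appendix B.

*Proof of Lemma 4.2.* Write $(\nu,\eta)$ for $(\nu_0,\eta_0)$, so that $\rho=\nu^5$. By continuity of the projection, $S'\to X^*$, $Z'\to Z^*$ and $\rho\to0$. Hence $\eta\to0$.

The matrices $S'$ and $Z'$ commute, and $S'Z'=0$. Apply Lemma 4.1(a) with $u=(x_0,S')$, $\lambda=(y_0,Z')$ and $Y=Z'$. It gives $\|S'-X^*\|^2\lesssim\rho$. So the small eigenvalues of $S'$ are $O(\nu^{5/2})$.

The function $\psi$ is decreasing, and $\psi(0)=\nu\eta^5/(1-\eta^5)$. For $s\ge\psi(0)$,

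$$|\varphi'(s)|\le\mu/s^2+\eta/\nu\lesssim1/(\nu\eta^4).$$

Take a common eigenbasis of $S'$ and $Z'$, with eigenvalue pairs $(s,z)$. The corresponding eigenvalue of $\Lambda_0-Z'$ is $\varphi(s+\psi(z))-z$. There are three cases.

- If $s=0$, it vanishes.
- If $s$ is large, then $z=0$, and it is $O(\eta\nu)$.
- If $s>0$ is small, then $z=0$, and it is $O(s/(\nu\eta^4))=O(\nu^{3/2}\eta^{-4})=O(\eta\nu)$.

Thus $\|\Lambda_0-Z'\|\lesssim\eta\nu$. It follows that $\lambda_0\to\lambda^*$ and

$$\|a\|\lesssim\frac{\rho+\eta\nu}{\nu}\lesssim\eta,\qquad\|b-\lambda_0\|=\frac{\|G(u_0)\|}{t}\lesssim\frac{\rho+\nu\eta^5}{\nu\eta^4}\lesssim\eta.$$

Finally, $S_0\to X^*$ and $0\prec V_0\preceq\eta I$. Hence $w_0\to w^*$. □
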